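\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\E}{\mathbb{E}\,}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\U}{\mathrm{U}}
\newcommand{\SU}{\mathrm{SU}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\USp}{\mathrm{USp}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\renewcommand{\arraystretch}{1.3}

\begin{document}

\begin{center}
{\Large\textbf{Sharp Wasserstein lower bounds for the eigenvalues\\[1mm] of random matrices from compact groups}}

\vspace{8mm}

{\footnotesize \textbf{Keywords:} circular unitary ensemble, spectral measure, traces of powers, \\ compact Lie group, monomial group, linear programming bound}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

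\vspace{3mm}

\begin{abstract}
Let $A$ be a Haar distributed element of a closed subgroup of $\U(N)$. We ask which subgroup minimizes the mean square distance, in the Wasserstein metric $W_2$, between the spectral measure of $A$ and the uniform measure on the circle. Among connected groups, we prove that for every $N$ the minimizers are precisely $\U(N)$ and $\SU(N)$. The value $(2\log N+O(1))/N^2$ computed by Borda is therefore optimal in this class. For connected irreducible groups we even have $\E|\Tr(A^k)|^2 \ge \min\{k,N\}$ for all $k \ge 1$; up to scalars, the exceptions are $\USp(N)$ with $N \ge 4$, $\mathrm{G}_2$ in dimension $7$ and $\mathrm{Spin}(7)$ in dimension $8$. Disconnected groups can remove the logarithm. We prove the lower bound $2\pi^2/(3N(N+1))$ for all closed subgroups, and, using the classification of finite simple groups, we find the exact minimum and all minimizers for every prime $N \ge 37$.
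\end{abstract}

\section{Introduction}

The eigenvalues of a random unitary matrix are spread around the unit circle far more regularly than independent points. Meckes and Meckes \cite{MM1,MM2} measured this regularity in Wasserstein metric for the compact classical groups, and Borda \cite{BO} obtained exact formulas in the quadratic case. Every closed subgroup of $\U(N)$ carries a Haar measure, and so provides a competing ensemble. In this paper, we study how much can be gained by changing the group.

Let $\T$ be the unit circle with the arc length metric, let $\lambda_{\T}$ be the uniform probability measure on it, and let $W_2$ be the quadratic Wasserstein metric. Throughout, $G$ is a closed subgroup of $\U(N)$, $A$ is a Haar distributed element of $G$, and $\mu_A$ is the empirical measure of all $N$ eigenvalues of $A$. We write $Z$ for the group of scalar unitary matrices and $[G,G]$ for the commutator subgroup. We call $G$ irreducible if it acts irreducibly on $\mathbb{C}^N$.

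For $G=\U(N)$ and $\SU(N)$, Borda \cite{BO} showed that
\begin{equation}\label{borda}
\E W_2^2(\mu_A,\lambda_{\T}) = \frac{2}{N^2}\sum_{k=1}^{\infty}\frac{\min\{k,N\}}{k^2} = \frac{2\log N+2\gamma+2}{N^2}+O\left(\frac{1}{N^3}\right),
\end{equation}
where $\gamma$ is Euler's constant. The orthogonal and symplectic groups have the same leading term. In comparison, $N$ equally spaced points give $\pi^2/(3N^2)$, so there is a factor of order $\log N$ left to gain. Our first result is that no connected group improves on \eqref{borda} at all, in any dimension.

\begin{thm}\label{connectedtheorem} Let $N \ge 1$, and let $G$ be a closed connected subgroup of $\U(N)$. Then
\[ \E W_2^2(\mu_A,\lambda_{\T}) \ge \frac{2}{N^2}\sum_{k=1}^{\infty}\frac{\min\{k,N\}}{k^2}, \]
with equality if and only if $G=\U(N)$ or $G=\SU(N)$.
\end{thm}

The numerator $\min\{k,N\}$ is the value of $\E|\Tr(A^k)|^2$ on $\U(N)$, see \cite{DE,DS}. For irreducible groups, the inequality nearly always holds term by term.

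\begin{thm}\label{tracetheorem} Let $G$ be a closed, connected, irreducible subgroup of $\U(N)$. We have
\[ \E|\Tr(A^k)|^2 \ge \min\{k,N\} \qquad \textrm{for all } k \ge 1 \]
if and only if $[G,G]$ is not conjugate to one of the groups in Table \ref{exceptiontable}.
\end{thm}

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
$[G,G]$ & $N$ & $k$ & $\E|\Tr(A^k)|^2$ \\
\hline\hline
$\USp(2n)$, $n \ge 2$ & $2n$ & $2n-1$ & $2n-2$ \\
\hline
$\mathrm{G}_2$ & $7$ & $5$ & $3$ \\
\hline
$\mathrm{Spin}(7)$ & $8$ & $5$ & $4$ \\
\hline
\end{tabular}
\caption{The exceptions to Theorem \ref{tracetheorem}, each with a value of $k$ at which the inequality fails.}
\label{exceptiontable}
\end{table}

If $G \supseteq Z$ and $f \in L^2(\T)$, the variance of $\Tr f(A)$ is $\sum_{k \neq 0}|\hat{f}(k)|^2\,\E|\Tr(A^k)|^2$. Thus among the connected irreducible groups containing $Z$, with the exceptions above, $\U(N)$ minimizes the variance of every linear statistic. This includes the number of eigenvalues in any arc.

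The next result concerns the irreducible groups that come close to the minimum. Call $G$ \emph{classical} if $[G,G]$ is conjugate to $\SU(N)$, $\SO(N)$ or $\USp(N)$.

\begin{thm}\label{gaptheorem} Let $G$ be a closed, connected, irreducible subgroup of $\U(N)$.
\begin{enumerate}
\item[(i)] If $[G,G]$ has a simple Lie algebra and $G$ is not classical, then $\E W_2^2(\mu_A,\lambda_{\T}) \gg N^{-3/2}$ with a universal implied constant. The exterior square of $\SU(n)$ attains this order.
\item[(ii)] Let $C>0$, and let $N$ be large enough in terms of $C$. If $\E W_2^2(\mu_A,\lambda_{\T}) \le C(\log N)/N^2$, then
\[ \E W_2^2(\mu_A,\lambda_{\T}) = 2m\frac{\log N}{N^2}+O_C\left(\frac{1}{N^2}\right) \]
with a positive integer $m$, and $m=1$ if and only if $G$ is classical. Every fixed $m$ occurs, for $G=\U(n)\otimes\U(m)$ as $n \to \infty$.
\end{enumerate}
\end{thm}

Connectedness is essential in Theorem \ref{connectedtheorem}. Without it, the logarithm can be removed. However, the mean square distance remains asymptotically at least twice that of equally spaced points.

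\begin{thm}\label{generaltheorem} For every $N \ge 1$ and every closed subgroup $G$ of $\U(N)$,
\[ \E W_2^2(\mu_A,\lambda_{\T}) \ge \frac{2\pi^2}{3N(N+1)} . \]
For every large enough $N$, there is a finite subgroup of $\U(N)$ with $\E W_2^2(\mu_A,\lambda_{\T}) < 2\pi^2/N^2$.
\end{thm}

The constant $2\pi^2/3$ is best possible, and in prime dimensions $N \ge 37$ we solve the extremal problem exactly. Let $\mathrm{M}_N$ be the group generated by all diagonal unitary matrices and the permutation matrix of an $N$-cycle.

\begin{thm}\label{primetheorem} Let $N \ge 37$ be a prime. For every closed subgroup $G$ of $\U(N)$,
\[ \E W_2^2(\mu_A,\lambda_{\T}) \ge \frac{\pi^2(2N-1)}{3N^3}, \]
with equality if and only if $ZG$ is conjugate to $\mathrm{M}_N$.
\end{thm}

Theorem \ref{primetheorem} is the only result that depends on the classification of finite simple groups. For composite $N$ we do not know the exact minimum; Theorem \ref{generaltheorem} determines it up to a factor of $3+o(1)$.

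As in \cite{BO}, we start from the identity
\begin{equation}\label{graham}
W_2^2(\mu,\lambda_{\T}) = 2\sum_{k=1}^{\infty}\frac{|\hat{\mu}(k)|^2}{k^2},
\end{equation}
valid for all Borel probability measures $\mu$ on $\T$, see Graham \cite{GR}. The determinantal structure used in \cite{BO} is not available for general groups. For connected groups, we instead find many weights that survive all cancellation in the Weyl integration formula. For arbitrary groups, we combine the fact that $\E|\Tr(A^k)|^2$ is a positive integer with the linear programming method of Yudin \cite{YU} and Cohn and Kumar \cite{CK}. The auxiliary function is of the kind that proves the optimality of the regular polygon, but integrality allows us to use the polygon with $N+1$ vertices instead of $N$.

The closest earlier work on general groups is that of Rains \cite{RA1,RA2}. He described the eigenvalues of $A^k$ through a subgroup of the Weyl group. For connected $G$, he showed that they are distributed as on the maximal torus once $k$ exceeds the largest Coxeter number of a simple factor. This gives the inequality of Theorem \ref{tracetheorem} for such $k$, and we use his results below. Our contribution for connected groups concerns the smaller powers, which are the source of the logarithm in \eqref{borda}. We are not aware of an earlier comparison with $\U(N)$ in this range that is uniform over groups and representations.

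The moments $\E|\Tr(A)|^{2k}$, which underlie Larsen's alternative \cite{KA}, are minimized by $\U(N)$ for a simple reason: they count invariants, so they can only grow on passing to a subgroup. In contrast, $|\Tr(A^k)|^2$ is only a virtual character, and Table \ref{exceptiontable} and Theorem \ref{generaltheorem} show that monotonicity fails. Eigenvalues of wreath products, a class to which $\mathrm{M}_N$ belongs, were studied by Evans \cite{EV} and Wieand \cite{WI}.

\section{Preliminaries}

\subsection{Reduction to traces of powers}

Let $a_k=a_k(G)=\E|\Tr(A^k)|^2$. For a unitary representation $V$ of a compact group, $a_k(V)$ denotes the same quantity for the image of the group. By \eqref{graham},
\begin{equation}\label{energy}
\cE(G) := N^2\,\E W_2^2(\mu_A,\lambda_{\T}) = 2\sum_{k=1}^{\infty}\frac{a_k}{k^2} .
\end{equation}
Scalar factors do not change $|\Tr(A^k)|$, so $a_k(G)=a_k(ZG)$. By Newton's identities, $g \mapsto \Tr(g^k)$ is a virtual character of $G$, and its value at the identity is $N$. Hence $a_k$ is a positive integer. If $a_k=1$, then $\Tr(g^k)$ is the character of an irreducible representation of dimension $N$. Note that $a_1=1$ if and only if $G$ is irreducible.

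A connected $G$ is the image of a group
\begin{equation}\label{cover}
L=L_1\times\cdots\times L_s\times T_0
\end{equation}
under a representation $V=\mathbb{C}^N$. Here $T_0$ is a torus, and the $L_i$ are simply connected compact simple Lie groups acting nontrivially. If $G$ is irreducible, then $T_0$ acts by scalars and $V=V_1\otimes\cdots\otimes V_s$, where $V_i$ is a nontrivial irreducible representation of $L_i$. In that case,
\begin{equation}\label{product}
a_k(G)=a_k(V_1)\cdots a_k(V_s).
\end{equation}

\subsection{Weights and power maps}

We refer to \cite{BOU,HU} for the standard facts on roots and weights used below. Let $V$ be an $N$-dimensional representation of a group $L$ as in \eqref{cover}. Let $\Omega$ be its set of weights, and let $m_{\mu}$ be the multiplicity of $\mu$, with $m_{\mu}=0$ for $\mu \notin \Omega$. We write $\cW$ for the Weyl group, $Q$ for the root lattice, $\rho$ for half the sum of the positive roots, and $h$ for the largest Coxeter number of the factors $L_i$. The following is \cite[Theorems 4.1 and 2.1]{RA2}.

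\begin{thm}[Rains]\label{rainstheorem} Let $g$ be a Haar distributed element of a nonabelian compact connected Lie group, and let $k \ge 1$.
\begin{enumerate}
\item[(i)] If $k>h$, or if $k=h$ and the center is connected, then the conjugacy class of $g^k$ is distributed as that of a Haar distributed element of a maximal torus.
\item[(ii)] The group $\{w \in \cW : \rho-w\rho \in kQ\}$ is generated by the reflections it contains.
\end{enumerate}
\end{thm}

If $G$ is irreducible, the center of $ZG$ is $Z$, which is connected. Part (i) therefore gives
\begin{equation}\label{plateau}
a_k(V)=\sum_{\mu\in\Omega}m_{\mu}^2 \ge N \qquad \textrm{if } k>h, \textrm{ or if } k=h \textrm{ and } V \textrm{ is irreducible.}
\end{equation}

Fix a $\cW$-invariant inner product, and define
\[ \ell(\mu)=\langle\mu,\rho\rangle, \qquad X_k=\left\{\frac{\rho-w\rho}{k} \, : \, w \in \cW, \ w \neq 1\right\} . \]
Every $\beta \in X_k$ is nonzero and satisfies $|\rho-k\beta|=|\rho|$. Consequently,
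\begin{equation}\label{key}
k\beta \in Q \qquad \textrm{and} \qquad \ell(\beta)=\frac{k|\beta|^2}{2}>0 \qquad \textrm{for all } \beta \in X_k .
\end{equation}
We call $\mu \in \Omega$ \emph{$k$-maximal} if $\mu+\beta \notin \Omega$ for all $\beta \in X_k$, and denote the number of $k$-maximal weights by $r_k(V)$. A weight that maximizes $\ell$ is $k$-maximal, so $r_k(V) \ge 1$.

\begin{lem}\label{maximallemma} For all $k \ge 1$,
\begin{equation}\label{exact}
a_k(V)=\sum_{w \in \cW}\mathrm{sgn}(w)\sum_{\mu\in\Omega}m_{\mu}m_{\mu+(\rho-w\rho)/k} .
\end{equation}
Further, $a_k(V) \ge r_k(V) \ge r_k(V|_{L_i})$ for every simple factor $L_i$.
\end{lem}

\begin{proof} By the Weyl integration formula, $|\cW|\,a_k(V)$ is the squared $L^2$ norm on the maximal torus of
\[ \sum_{(\nu,w)\in\Omega\times\cW}\mathrm{sgn}(w)\,m_{\nu}\,e^{k\nu+w\rho} . \]
Parseval's formula and the $\cW$-invariance of the multiplicities give \eqref{exact}.

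If $\mu$ is $k$-maximal, the only pair $(\nu,w) \in \Omega\times\cW$ with $k\nu+w\rho=k\mu+\rho$ is $(\mu,1)$. By symmetry, for each $u \in \cW$ the exponent $u(k\mu+\rho)$ arises only from the pair $(u\mu,u)$. We have found $|\cW|\,r_k(V)$ distinct exponents with nonzero integer coefficients, so $a_k(V) \ge r_k(V)$.

Finally, let $\mu'$ be a $k$-maximal weight of $V|_{L_i}$. Among the weights of $V$ that restrict to $\mu'$, choose $\mu$ with the largest $\ell(\mu)$. Suppose that $\mu+\beta \in \Omega$ with $\beta \in X_k$. The restriction of $\beta$ to $L_i$ must vanish because $\mu'$ is $k$-maximal, and then $\ell(\beta)>0$ contradicts the choice of $\mu$. Thus $\mu$ is $k$-maximal, and $r_k(V) \ge r_k(V|_{L_i})$.
\end{proof}

\subsection{Simple root systems}

Now let $L$ be simple, with weight lattice $P$. The data we need are in Table \ref{roottable}. In types $\mathsf{B}_n$, $\mathsf{C}_n$, $\mathsf{D}_n$ we use the usual orthonormal basis $e_1,\ldots,e_n$, in which $\rho$ equals
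\[ (n-\tfrac12,\ldots,\tfrac32,\tfrac12), \qquad (n,\ldots,2,1), \qquad (n-1,\ldots,1,0), \]
respectively. In the other types we scale the inner product so that the shortest roots have squared length $2$. Then $|\beta|^2$ is an even integer for all $\beta \in Q$, except in type $\mathsf{B}_n$, where $Q=\mathbb{Z}^n$. Recall that $\ell(\alpha)=|\alpha|^2/2$ for a simple root $\alpha$.

\begin{table}[h]
\centering
\begin{tabular}{|c||c|c|c|c|c|c|c|c|c|}
\hline
Type & $\mathsf{A}_{n-1}$ & $\mathsf{B}_n$ & $\mathsf{C}_n$ & $\mathsf{D}_n$ & $\mathsf{E}_6$ & $\mathsf{E}_7$ & $\mathsf{E}_8$ & $\mathsf{F}_4$ & $\mathsf{G}_2$ \\
& $n \ge 2$ & $n \ge 3$ & $n \ge 2$ & $n \ge 4$ & & & & & \\
\hline\hline
$h$ & $n$ & $2n$ & $2n$ & $2n-2$ & $12$ & $18$ & $30$ & $12$ & $6$ \\
\hline
$|P/Q|$ & $n$ & $2$ & $2$ & $4$ & $3$ & $2$ & $1$ & $1$ & $1$ \\
\hline
$N_{\min}$ & $n$ & $2n+1$ & $2n$ & $2n$ & $27$ & $56$ & $248$ & $26$ & $7$ \\
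\hline
\end{tabular}
\caption{The Coxeter number $h$, the index $|P/Q|$, and the smallest dimension $N_{\min}$ of a nontrivial representation.}
\label{roottable}
\end{table}

We write $\lambda \succeq \lambda'$ if $\lambda-\lambda'$ is a (possibly empty) sum of positive roots. If both are dominant and $\lambda \in \Omega$, then the whole orbit $\cW\lambda'$ lies in $\Omega$.

\begin{lem}\label{chainlemma} Let $L$ be simple, and let $\lambda \in \Omega$ be dominant and nonzero. There are distinct weights $\lambda_0,\ldots,\lambda_{h-1} \in \Omega\cap(\lambda+Q)$ such that $\ell(\lambda-\lambda_j)=j$ in types $\mathsf{A}$, $\mathsf{D}$, $\mathsf{E}$, while $\ell(\lambda-\lambda_j) \le j$ in type $\mathsf{B}$ and $\ell(\lambda-\lambda_j) \le j+1$ in type $\mathsf{C}$.
\end{lem}

\begin{proof} Let $\delta_1$ be a simple root with $\langle\lambda,\delta_1\rangle>0$. Adding one simple root at a time, we obtain a chain of roots $\delta_1,\ldots,\delta_{h-1}$ that ends at the highest root. Since $\langle\lambda,\delta_j\rangle>0$, each $\lambda_j=\lambda-\delta_j$ is a weight. Put $\lambda_0=\lambda$.

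On simple roots, $\ell=1$ in types $\mathsf{A}$, $\mathsf{D}$, $\mathsf{E}$, and $\ell \le 1$ in type $\mathsf{B}$. In type $\mathsf{C}$ we have $\ell=1$ on all simple roots except the long one, which has $\ell=2$ and occurs at most once in $\delta_j$.
\end{proof}

\section{Lower bounds for the traces of powers}

For a simple group $L$, let $\Gamma_k=(k/2)\mathbb{Z}$ if $L$ is of type $\mathsf{B}$ and $k$ is odd, and let $\Gamma_k=k\mathbb{Z}$ otherwise.

\begin{lem}\label{cosetlemma} Let $L$ be simple. Assume that $V$ is irreducible, or that $k$ is coprime to $|P/Q|$. Then $r_k(V)$ is at least the number of cosets of $\Gamma_k$ in $\mathbb{R}$ that meet $\ell(\Omega)$.
\end{lem}

\begin{proof} Suppose that $\mu,\mu+\beta \in \Omega$ with $\beta \in X_k$. Then $\beta \in P$ and $k\beta \in Q$, and either assumption implies $\beta \in Q$. We claim that $\ell(\beta) \in \Gamma_k$. This is immediate from \eqref{key}, unless the type is $\mathsf{B}$ and $k$ is even. In that case the coordinates of $2\rho$ are odd, so
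\[ |\beta|^2 \equiv 2\ell(\beta) = k|\beta|^2 \equiv 0 \pmod 2, \]
and the claim again follows from \eqref{key}.

Thus $\ell(\mu+\beta)$ is larger than $\ell(\mu)$ and lies in the same coset of $\Gamma_k$. The largest element of $\ell(\Omega)$ in each coset therefore comes from a $k$-maximal weight.
\end{proof}

\begin{lem}\label{countlemma} Let $V$ be a nontrivial irreducible representation of a simple group $L$, and let $1 \le k \le h-1$. Then $\ell(\Omega)$ meets at least $k-\varepsilon_k$ cosets of $\Gamma_k$, where $\varepsilon_k=0$ except in the following cases from Table \ref{exceptiontable}:
\[ \USp(2n): \ \varepsilon_k=1 \textrm{ for } n<k<2n; \qquad \mathrm{G}_2: \ \varepsilon_4=1, \ \varepsilon_5=2; \qquad \mathrm{Spin}(7): \ \varepsilon_5=1 . \]
\end{lem}

\begin{proof} Any $k$ consecutive terms of an arithmetic progression with difference $1$ or $1/2$ lie in distinct cosets of $\Gamma_k$. Let $\lambda$ be the highest weight. In types $\mathsf{A}$, $\mathsf{D}$, $\mathsf{E}$, Lemma \ref{chainlemma} provides such a progression of length $h$.

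\medskip
\noindent\textbf{Type $\mathsf{B}_n$.} If $\lambda \in \mathbb{Z}^n$, then $\lambda \succeq e_1$, and the numbers $\ell(\pm e_i)$ form a progression with difference $1$ and length $2n$.

Otherwise $\Omega$ contains all vectors $(\pm\frac12,\ldots,\pm\frac12)$. On these, the values of $2\ell+n^2/2$ are the subset sums of $\{1,3,\ldots,2n-1\}$. For $n=3$ they are $0,1,3,4,5,6,8,9$, and for $n=4$ they include $3,\ldots,13$. Since $n^2-3 \ge 2n+3$ for $n \ge 4$, induction shows that they include $3,\ldots,n^2-3$ for all $n \ge 4$. This gives a progression of length $n^2-5 \ge 2n$.

For $n=3$ we have the four terms $3,4,5,6$, which proves the claim for the spin representation. Any other $\lambda \notin \mathbb{Z}^3$ satisfies $\lambda \succeq (\frac32,\frac12,\frac12)$, and the weight $(\frac12,-\frac12,\frac32)$ supplies the fifth term $7$.

\medskip
\noindent\textbf{Type $\mathsf{C}_n$.} If $\lambda \in Q$, then $\lambda \succeq e_1+e_2 \succeq 0$. The weights $0$ and $e_i-e_j$ give the $2n-1$ values $-(n-1),\ldots,n-1$.

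If $\lambda \notin Q$, then $\lambda \succeq e_1$, and the weights $\pm e_i$ give the values $\pm1,\ldots,\pm n$. This proves the claim for the standard representation $\lambda=e_1$. For the remaining $\lambda \notin Q$ we also obtain the value $0$. Indeed, if $n \ge 3$, then $\lambda \succeq e_1+e_2+e_3$ and $\ell(e_n+e_{n-1}-e_{n-2})=0$. If $n=2$, then $\lambda \succeq 2e_1+e_2$ and $\ell(2e_2-e_1)=0$.

\medskip
\noindent\textbf{Type $\mathsf{F}_4$.} The set $\Omega$ contains $0$ and the short roots. On the latter, $\ell$ takes the values $\pm1,\pm3,\pm5,\pm11$ and $(\pm11\pm5\pm3\pm1)/2$. Hence $\ell(\Omega)$ contains $-7,\ldots,7$.

\medskip
\noindent\textbf{Type $\mathsf{G}_2$.} The set $\Omega$ contains $0$ and the short roots, which give the values $0,\pm1,\pm4,\pm5$. The progression $-1,0,1$ proves the claim in dimension $7$. In any other representation the long roots are weights as well, and give $\pm3,\pm6,\pm9$. The numbers $3,4,5,6,-3$ cover all residues modulo every $k \le 5$.
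\end{proof}

\begin{proof}[Proof of Theorem \ref{tracetheorem}] The case $N=1$ is trivial, so let $s \ge 1$ in \eqref{product}, and put $N_i=\dim V_i$. Let $h_i$ be the Coxeter number of $L_i$. By \eqref{plateau} and Lemmas \ref{maximallemma}, \ref{cosetlemma} and \ref{countlemma},
\begin{equation}\label{simplebound}
a_k(V_i) \ge k-\varepsilon_k \quad \textrm{if } k<h_i, \qquad\qquad a_k(V_i) \ge N_i \quad \textrm{if } k \ge h_i .
\end{equation}
This proves the inequality when $s=1$ and $[G,G]$ is not in Table \ref{exceptiontable}.

Let $s \ge 2$. The inequality is trivial for $k=1$. For $k \ge 2$, each factor in \eqref{product} is at least $2$ by \eqref{simplebound}, and it is also at least $k/2$ or at least $N_i$. If some factor is at least $k/2$, the product is at least $k$. Otherwise it is at least $N_1\cdots N_s=N$.

It remains to verify Table \ref{exceptiontable}, in which $k=h-1$. The reflection $s_{\alpha}$ in a positive root $\alpha$ satisfies $\rho-s_{\alpha}\rho=\langle\rho,\alpha^{\vee}\rangle\alpha$. This lies in $(h-1)Q$ exactly when $\alpha^{\vee}$ is the highest coroot, that is, when $\alpha$ is the highest short root $\theta$. By Theorem \ref{rainstheorem} (ii), only $w=1$ and $w=s_{\theta}$ contribute to \eqref{exact}. In the three cases all multiplicities are $1$, so
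\[ a_{h-1}=N-|\{\mu \in \Omega \, : \, \mu+\theta \in \Omega\}| . \]
This equals $2n-2$, $7-4$ and $8-4$, respectively.
\end{proof}

\section{Connected groups}

\subsection{Proof of Theorem \ref{connectedtheorem} for irreducible groups}

We may assume that $N \ge 2$. First let $[G,G]$ be one of the groups in Table \ref{exceptiontable}. The function $\Tr(g^2)$ is the difference of the characters of $S^2V$ and $\Lambda^2V$. For $\USp(2n)$, the first is irreducible and the second has two constituents, all three distinct, so $a_2=3$. For $\mathrm{G}_2$ the constituents have dimensions $1,27$ and $7,14$, and for $\mathrm{Spin}(7)$ they have dimensions $1,35$ and $7,21$. In both cases $a_2=4$. By \eqref{energy} and \eqref{simplebound},
\[ \frac{\cE(G)-\cE(\U(N))}{2} \ge \frac14-\sum_{k=3}^{h-1}\frac{\varepsilon_k}{k^2} >0, \]
since the sum is at most $(n-1)/(n+1)^2 \le 1/8$, $1/16+2/25$ and $1/25$, respectively.

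For all other irreducible groups, the inequality follows from Theorem \ref{tracetheorem}, and equality forces $a_k=\min\{k,N\}$ for all $k$. Then $a_2=2$, so $s=1$ in \eqref{product}. Further, $\min\{h,N\}=a_h \ge N$ gives $N \le h$. By Table \ref{roottable}, $[G,G]$ is conjugate to $\SU(N)$ or to $\USp(N)$ with $N \ge 4$, and the latter has been excluded. Thus $G$ contains $\SU(N)$, and being connected, it is $\SU(N)$ or $\U(N)$. These two groups give equality by \eqref{borda}. \qed

\subsection{Proof of Theorem \ref{connectedtheorem} for reducible groups}

Here $N \ge 2$ and $a_1 \ge 2$. If $G$ is a torus, then $a_k \ge N$ for all $k$, and the inequality is strict. Otherwise, let $L_1$ be a factor in \eqref{cover} with the largest Coxeter number $h$, and write $r_k=r_k(V|_{L_1})$. By \eqref{plateau} and Lemma \ref{maximallemma},
\[ \frac{\cE(G)-\cE(\U(N))}{2} \ge 1-S, \qquad \textrm{where } S=\sum_{k=2}^{h}\frac{\max\{k-r_k,0\}}{k^2} . \]
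We show that $S<1$ for each type of $L_1$. From now on $\Omega$, $\ell$, $X_k$, $P$ and $Q$ refer to $L_1$. As $r_k \ge 1$, the $k$th term of $S$ is at most $(k-1)/k^2$, which is less than $1/4$ for $k \ge 3$.

\medskip
\noindent\textbf{Case 1.} Let $h \le 6$. Then $S \le \sum_{k=2}^{6}(k-1)/k^2<0.96$.

\medskip
\noindent\textbf{Case 2.} Let the type be $\mathsf{E}_6$, $\mathsf{E}_8$, $\mathsf{F}_4$, or $\mathsf{B}_n$, $\mathsf{D}_n$ with $4 \le n \le 7$. We apply Lemma \ref{cosetlemma} to $V|_{L_1}$, and Lemma \ref{countlemma} to one of its nontrivial constituents. This gives $r_k \ge k$ whenever $k<h$ is coprime to $|P/Q|$. In types $\mathsf{E}_8$ and $\mathsf{F}_4$ only $k=h$ can contribute to $S$, and in type $\mathsf{E}_6$ only $k=3,6,9,12$, so $S<1$. In types $\mathsf{B}_n$ and $\mathsf{D}_n$ only even $k \le 14$ can contribute, so $S \le \sum_{j=1}^{7}(2j-1)/(2j)^2<0.92$.

\medskip
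In the remaining cases, let $\lambda \in \Omega$ maximize $\ell$. Then $\lambda$ is dominant and nonzero, and we let $\lambda_0,\ldots,\lambda_{h-1}$ be as in Lemma \ref{chainlemma}. If $\mu,\mu+\beta \in \Omega$ with $\beta \in X_k$, then $\ell(\mu+\beta) \le \ell(\lambda)$. Together with \eqref{key}, this gives
\begin{equation}\label{depth}
\beta \in P, \qquad k\beta \in Q, \qquad 0<|\beta|^2 \le \frac{2\ell(\lambda-\mu)}{k} .
\end{equation}

\noindent\textbf{Case 3.} Let the type be $\mathsf{E}_7$. Nonzero vectors of $P$ have squared length at least $3/2$, so $\lambda_j$ is $k$-maximal for $0 \le j<3k/4$. Thus $r_k \ge 3k/4$, and $S \le \frac14\sum_{k=2}^{18}1/k<1$.

\medskip
\noindent\textbf{Case 4.} Let the type be $\mathsf{A}_{n-1}$ with $n \ge 7$. If $r_k<k$, then one of $\lambda_0,\ldots,\lambda_{k-1}$ is not $k$-maximal, and \eqref{depth} yields a vector $\beta$ with $|\beta|^2<2$. By the Cauchy--Schwarz inequality, $|\langle\beta,\alpha\rangle| \le 1$ for all roots $\alpha$, so $\beta$ is conjugate to a fundamental weight. Hence, for some integer $1 \le i \le n/2$,
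\[ |\beta|^2=\frac{i(n-i)}{n}<2 \qquad \textrm{and} \qquad n \mid ik . \]
The first condition means that $i \le 2$, or that $i=3$ and $n \in \{7,8\}$. The second then gives $k \in \{n/2,n\}$. Therefore $S \le 1/2$.

\medskip
\noindent\textbf{Case 5.} Let the type be $\mathsf{C}_n$ with $n \ge 4$, or $\mathsf{B}_n$, $\mathsf{D}_n$ with $n \ge 8$. The only nonzero vectors of $P$ with squared length less than $2$ are the $\pm e_i$. By \eqref{key}, at most one of them lies in $X_k$, namely the vector $e_i$ with $\ell(e_i)=k/2$.

In type $\mathsf{B}_n$, there is no such vector if $k$ is even, and then $\lambda_0,\ldots,\lambda_{k-1}$ are $k$-maximal by \eqref{depth}. If $k$ is odd, then $r_k \ge k$ as in Case 2. Thus $S=0$.

In types $\mathsf{C}_n$ and $\mathsf{D}_n$, let $0 \le j \le k-2$, so that $\ell(\lambda-\lambda_j)<k$. If $\lambda_j$ is not $k$-maximal, then $\mu=\lambda_j+e_i$ is a weight with $\ell(\lambda-\mu)<k/2$, and it is $k$-maximal by \eqref{depth}. The $k-1$ maximal weights obtained in this way are distinct, because $e_i \notin Q$. Thus $r_k \ge k-1$, and $S \le \pi^2/6-1<1$.

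\medskip
These five cases cover all simple types, and Theorem \ref{connectedtheorem} is proved. \qed

\subsection{Proof of Theorem \ref{gaptheorem}}

Write $V=V_1\otimes V'$, where $V_1$ belongs to a simple factor with the largest Coxeter number $h$. Put $N_1=\dim V_1$ and $d=\dim V'$. By \eqref{plateau},
\begin{equation}\label{tail}
\cE(G) \ge 2N\sum_{k=h}^{\infty}\frac{1}{k^2} \ge \frac{2N}{h} .
\end{equation}

Suppose that $V_1$ is not the standard representation of a classical group or its dual. Then $N_1 \gg h^2$. This is trivial in bounded rank. In types $\mathsf{A}_{n-1}$, $\mathsf{B}_n$, $\mathsf{C}_n$, $\mathsf{D}_n$ with $n$ large, every Weyl orbit with fewer than $\binom{n}{2}$ elements consists of integer multiples of the weights $e_i$ of the standard representation. If $\pm je_1$ is a weight with $j \ge 2$, then so is $\pm((j-1)e_1+e_2)$. Hence $V_1$ has an orbit of at least $\binom{n}{2}$ weights, as needed. By \eqref{tail}, we obtain $\cE(G) \gg N^{1/2}$. This proves the lower bound in (i).

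For a Haar distributed $B \in \U(n)$, we have $\E|\Tr(B^k)|^4 \le 2\min\{k,n\}^2$ by \cite[Section 3.1]{BO}. The trace of $\Lambda^2B^k$ is $(\Tr(B^k)^2-\Tr(B^{2k}))/2$. The exterior square thus has $a_k \ll \min\{k,n\}^2$ and $\cE \ll n$, while $N=\binom{n}{2}$. This completes the proof of (i).

Under the assumptions of (ii), the bound $\cE(G) \gg N^{1/2}$ is impossible, so $V_1$ is a standard representation or its dual. The first and second moments of the traces computed in \cite[Section 3]{BO} give
\begin{equation}\label{classical}
a_k(V_1)=\min\{k,N_1\}+O(1).
\end{equation}
Since $N_1 \ge h$, inequality \eqref{tail} shows that $d \le C\log N$.

Let $m$ be the sum of the squared weight multiplicities of $V'$, so that $d \le m \le d^2$. The simple factors acting on $V'$ have Coxeter numbers at most $d$, hence $a_k(V')=m$ for all $k \ge d$. By \eqref{simplebound}, $a_k(V_1) \ge k/2$ for $k \le N_1$. For large $N$ it follows that
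\[ C\log N \ge \cE(G) \ge m\sum_{k=d}^{N_1}\frac1k \ge m\log\frac{N}{d^2} \ge \frac{m}{2}\log N . \]
Thus $d \le m \le 2C$. As $a_k(V') \le d^2$ for all $k$, formulas \eqref{product} and \eqref{classical} now yield $\cE(G)=2m\log N+O_C(1)$. We have $m=1$ if and only if $d=1$, that is, if and only if $G$ is classical. Finally, the group $\U(n)\otimes\U(m)$ has $a_k=\min\{k,n\}\min\{k,m\}$, and so realizes the value $m$. \qed

\section{Arbitrary closed groups}

\subsection{A linear programming bound}

The following lemma contains the lower bound of Theorem \ref{generaltheorem}, together with a remainder term needed for Theorem \ref{primetheorem}.

\begin{lem}\label{lplemma} For every closed subgroup $G$ of $\U(N)$,
\[ \cE(G) \ge \frac{2\pi^2N}{3(N+1)}+2\sum_{k=1}^{\infty}(a_k-1)\max\left\{\frac{1}{k^2}-\frac{12}{N(N+2)},\,0\right\} . \]
\end{lem}

\begin{proof} Put $M=N+1$, and let $b_k=\E|\Tr(A^k)|^2-1$ for $k \in \mathbb{Z}$. Then $b_k \ge 0$ and $b_0=(N-1)M$. Let $e^{i\theta_1},\ldots,e^{i\theta_N}$ be the eigenvalues of $A$. For a smooth, $2\pi$-periodic function $f \ge 0$, discarding the terms with $j \neq j'$ shows that
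\begin{equation}\label{positivity}
\sum_{k \in \mathbb{Z}}\hat{f}(k)b_k=\E\sum_{j,j'=1}^{N}f(\theta_j-\theta_{j'})-f(0) \ge (N-1)f(0)=b_0\frac{f(0)}{M} .
\end{equation}

For $t>0$, consider the Poisson and Fej\'er kernels
\[ P_t(x)=\sum_{k \in \mathbb{Z}}e^{-t|k|}e^{ikx}=\frac{\sinh t}{\cosh t-\cos x}, \qquad F(x)=\sum_{|j|<M}\frac{M-|j|}{M^2}\cos(jx)=\frac{\sin^2(Mx/2)}{M^2\sin^2(x/2)} . \]
Write $P_t=f_t+g_t$, where $f_t(x)=P_t(x)F(x)/F(it) \ge 0$. For every integer $j \ge 0$,
\[ P_t(x)\left(\cosh(jt)-\cos(jx)\right)=\sum_{|k|<j}\sinh((j-|k|)t)\,e^{ikx}, \]
as one sees upon multiplying both sides by $\cosh t-\cos x$. Hence $g_t(x)=P_t(x)(F(it)-F(x))/F(it)$ is a trigonometric polynomial of degree less than $M$ with nonnegative coefficients.

The function $f_t$ vanishes at $2\pi j/M$ for $0<j<M$. Averaging $P_t=f_t+g_t$ over the points $2\pi j/M$, $0 \le j<M$, thus gives
\[ \sum_{j \in \mathbb{Z}}e^{-tM|j|}=\frac{f_t(0)}{M}+\hat{g}_t(0) . \]
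We combine this with \eqref{positivity} for $f=f_t$, and cancel the constant terms, to obtain
\[ \sum_{k=1}^{\infty}e^{-tk}b_k \ge b_0\sum_{j=1}^{\infty}e^{-tMj}+\sum_{k=1}^{\infty}\hat{g}_t(k)b_k . \]
Integration with respect to $t\,\mathrm{d}t$ over $(0,\infty)$ leads to
\begin{equation}\label{integrated}
\sum_{k=1}^{\infty}\frac{b_k}{k^2} \ge \frac{N-1}{N+1}\cdot\frac{\pi^2}{6}+\sum_{k=1}^{\infty}w_kb_k, \qquad w_k=\int_0^{\infty}t\,\hat{g}_t(k)\,\mathrm{d}t \ge 0 .
\end{equation}

Since $0 \le F \le 1$ on the real line, we have $\hat{f}_t(k) \le \hat{f}_t(0) \le 1/F(it)$. The coefficients $(M-|j|)/M^2$ form a probability distribution with second moment $\sigma^2=N(N+2)/6$. Jensen's inequality for the convex function $y \mapsto \cosh(t\sqrt{y})$ gives $F(it) \ge \cosh(\sigma t) \ge e^{\sigma t}/2$. Therefore
\[ w_k \ge \int_0^{\infty}t\left(e^{-tk}-2e^{-\sigma t}\right)\mathrm{d}t=\frac{1}{k^2}-\frac{12}{N(N+2)} . \]
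The lemma follows from \eqref{integrated}, as $\cE(G)=\pi^2/3+2\sum_{k \ge 1}b_k/k^2$.
\end{proof}

\subsection{Monomial groups}

Let $G \subseteq \U(N)$ be a closed group of monomial matrices, let $D$ be its subgroup of diagonal matrices, and let $H=G/D$ be the induced permutation group on the coordinates. We write $\phi_i(d)=d_{ii}$ for the coordinate characters of $D$, and $c(H)$ for the average number of cycles of an element of $H$, counting fixed points. Call a monomial matrix \emph{balanced} if the product of its entries along each cycle of its permutation is $1$. This property is preserved under conjugation by monomial matrices. A balanced matrix has the same order as its permutation.

\begin{lem}\label{monomiallemma} Assume that every element of $H$ has a balanced lift in $G$. Then $\cE(G) \ge \pi^2c(H)/3$. Equality holds if $D=\T^N$. If equality holds, then $\phi_1^k,\ldots,\phi_N^k$ are distinct for every $k \ge 1$.
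\end{lem}

\begin{proof} For a balanced $g \in G$ and $d \in D$,
\[ \Tr((dg)^k)=\sum_{J}|J|\prod_{i \in J}\phi_i(d)^{k/|J|}, \]
where $J$ runs through the cycles of $g$ whose length divides $k$. This is a combination of characters of $D$ with positive coefficients. Its mean square over $D$ is thus at least $\sum_J|J|^2$, with equality if and only if the characters are distinct. In \eqref{energy}, each cycle then contributes $2\sum_{j \ge 1}|J|^2/(j|J|)^2=\pi^2/3$. Averaging over $H$ proves the first two claims. The last one follows from the case $g=I$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{generaltheorem}] The lower bound is part of Lemma \ref{lplemma}.

The group generated by an $n$-cycle has $c(H)=\sum_{j \mid n}\varphi(j)/j$, where $\varphi$ is Euler's function. This equals $2-1/n$ if $n$ is a prime, and is less than $4$ if $n$ is a product of at most two primes. By the theorems of Vinogradov and Chen \cite[Chapters 8 and 10]{NA}, every large $N$ is either a sum of three primes, or the sum of a prime and a product of at most two primes. Let $H$ be the direct product of the corresponding cyclic groups, acting on disjoint blocks of coordinates. Then $c(H)<6$, so the monomial group $\T^N\rtimes H$ has $\cE<2\pi^2$ by Lemma \ref{monomiallemma}.

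The matrices in this group whose nonzero entries are $r$th roots of unity form a finite subgroup. As $r \to \infty$, its Haar measure converges weakly to that of $\T^N\rtimes H$. Since $W_2(\mu_A,\lambda_{\T})$ is continuous in $A$, the finite subgroup also has $\cE<2\pi^2$ for large $r$.
\end{proof}

We need one more fact about balanced lifts.

\begin{lem}\label{liftlemma} Let $N=p$ be a prime, and label the coordinates by $\mathbb{F}_p$. Assume that $G \supseteq Z$ is monomial and that $H$ contains $\tau: x \mapsto x+1$. Then every affine map $x \mapsto ax+b$ in $H$ has a balanced lift in $G$.
\end{lem}

\begin{proof} A suitable scalar multiple of any lift of $\tau$ is balanced. After conjugating $G$ by a diagonal matrix, we may therefore assume that it contains the permutation matrix of $\tau$. We identify permutations with their matrices. This settles the translations. Any other affine map in $H$ is conjugate by a translation to a map $u: x \mapsto ax$ with $a \neq 1$. Let $m$ be the order of $u$, so that $m \mid p-1$.

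Let $du \in G$ be a lift of $u$, where $d$ is diagonal but not necessarily in $D$. For each $j \in \mathbb{F}_p$,
\[ (du)\tau^j(du)^{-1}\tau^{-aj}=d\,\tau^{aj}d^{-1}\tau^{-aj} \in D . \]
The product of these diagonal matrices is $d^p/\det d$, so $d^p \in D$.

For diagonal $y$, put $\nu(y)=(yu)^m=\prod_{i=0}^{m-1}u^iyu^{-i}$. The map $\nu$ is a homomorphism. The matrix $v=\nu(d)$ lies in $D$ and commutes with $u$, so $\nu(v)=v^m$. Hence
\[ g=v^{(p-1)/m}d^{-p}\,du \in G \qquad \textrm{satisfies} \qquad g^m=v^{p-1}v^{-p}v=I . \]
All cycles of $u$ other than $\{0\}$ have length $m$. Thus the entries of $g$ along each of them have product $1$, and $g_{00}^m=1$. The matrix $g/g_{00}$ is a balanced lift of $u$.
\end{proof}

\subsection{Proof of Theorem \ref{primetheorem}}

Write $p=N$. Lemma \ref{monomiallemma} gives $\cE(\mathrm{M}_p)=(\pi^2/3)(2-1/p)$. Replacing $G$ by $ZG$, it is enough to show that if
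\begin{equation}\label{assumption}
G \supseteq Z \qquad \textrm{and} \qquad \cE(G) \le \frac{\pi^2}{3}\left(2-\frac1p\right),
\end{equation}
then $G$ is conjugate to $\mathrm{M}_p$. Call an integer $k \ge 1$ \emph{small} if $2k^2 \le p$. As $p \ge 37$, all $k \le 4$ are small.

\medskip
\noindent\textbf{Step 1.} \emph{The group $G$ is irreducible, and $K_k=\{g \in G : g^k \in Z\}$ is an abelian normal subgroup for every small $k$.}

If $a_k \ge 2$ for a small $k$, then Lemma \ref{lplemma} and \eqref{assumption} give
\[ \frac{1}{p}\left(4-\frac{24}{39}\right) \le \frac{2}{k^2}-\frac{24}{p(p+2)} \le \frac{\pi^2}{3}\left(\frac{2}{p+1}-\frac1p\right)<\frac{\pi^2}{3p} . \]
This is false, since $4-24/39>3.38>\pi^2/3$. Hence $a_k=1$ for all small $k$. In particular, $G$ is irreducible, and $\Tr(g^k)$ is the character of a $p$-dimensional unitary representation $\pi_k$ of $G$.

The conditions $g^k \in Z$ and $\pi_k(g) \in Z$ are both equivalent to $|\Tr(g^k)|=p$. Thus $K_k$ is a closed normal subgroup. As $p$ is prime, Clifford's theorem shows that every normal subgroup of $G$ is abelian or irreducible. The compact Lie group $K_k/Z$ has exponent dividing $k<p$, so it is finite of order prime to $p$. The dimension of an irreducible projective representation of a finite group divides the order of the group. Therefore $K_k$ is not irreducible, and must be abelian.

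\medskip
\noindent\textbf{Step 2.} \emph{The group $G$ is conjugate to a monomial group.}

Suppose first that all abelian normal subgroups of $G$ are scalar. Then $K_2=Z$, so the compact Lie group $G/Z$ has no element of order $2$. It is thus finite of odd order, and solvable by the Feit--Thompson theorem \cite{FT}.

Let $R/Z$ be a minimal normal subgroup of $G/Z$. It is elementary abelian, whereas $R$ is nonabelian and hence irreducible. The commutator therefore defines a nondegenerate alternating pairing on $R/Z$. Each element of $R \setminus Z$ is conjugate to a nontrivial scalar multiple of itself, and so has trace zero. Then $1=a_1(R)=p^2/|R/Z|$, that is, $R/Z \cong \mathbb{F}_p^2$.

If $g \in G$ acts trivially on $R/Z$, then by nondegeneracy it acts on $R$ as an inner automorphism, and $g \in R$ by Schur's lemma. Thus $G/R$ is a subgroup of $\mathrm{SL}_2(\mathbb{F}_p)$ of odd order $m$, and it is irreducible by the minimality of $R/Z$.

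We have $p \nmid m$. Otherwise, irreducibility would force $G/R$ to contain two distinct subgroups of order $p$, and these generate $\mathrm{SL}_2(\mathbb{F}_p)$, which has even order. As $m$ is odd and prime to $p$, the group $G/R$ is diagonalizable over the algebraic closure of $\mathbb{F}_p$, and so is abelian. Being irreducible, it lies in the norm one subgroup of $\mathbb{F}_{p^2}^{\times}$. Hence $3 \le m \le (p+1)/2$, and its nontrivial elements fix no nonzero vector of $R/Z$.

For $g \in G \setminus R$, the element $g^m \in R$ commutes with $g$, so $g^m \in Z$. Consequently $a_{jm} \ge (1-1/m)p^2$ for all $j \ge 1$, and
\[ \cE(G) \ge \frac{\pi^2}{3}\left(1-\frac1m\right)\frac{p^2}{m^2} \ge \frac{\pi^2}{3}\cdot\frac{8p^2}{3(p+1)^2}>\frac{2\pi^2}{3}, \]
contrary to \eqref{assumption}.

Therefore $G$ has a nonscalar abelian normal subgroup. Its joint eigenspaces are orthogonal and are permuted transitively by $G$. Since $p$ is prime, they are $p$ lines, as claimed.

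\medskip
From now on $G$ is monomial, and $H=G/D$ is transitive of degree $p$. A nontrivial normal subgroup of $H$ is again transitive, and so contains an element of order $p$. The image of $K_k$ in $H$ is normal and has exponent dividing $k$. Hence
\begin{equation}\label{diagonal}
K_k \subseteq D \qquad \textrm{for all small } k .
\end{equation}

\noindent\textbf{Step 3.} \emph{With a suitable labeling, $H$ consists of affine maps of $\mathbb{F}_p$.}

It is a consequence of the classification of finite simple groups \cite[Section 3.5]{DM}, \cite{GU} that a transitive group of prime degree $p>23$ is of one of three kinds: it is a group of affine maps of $\mathbb{F}_p$; it contains the alternating group; or it contains $\mathrm{PSL}_n(\mathbb{F}_q)$ acting on the $p=(q^n-1)/(q-1)$ points of a projective space. We exclude the last two.

In the projective case, $\gcd(n,q-1)$ divides $p$ and is smaller than $p$. It thus equals $1$, and $\mathrm{PSL}_n(\mathbb{F}_q)=\mathrm{PGL}_n(\mathbb{F}_q)$. Identify the projective space with the cyclic group $\mathbb{F}_{q^n}^{\times}/\mathbb{F}_q^{\times} \cong \mathbb{Z}/p\mathbb{Z}$. Multiplication by a generator and the Frobenius map are $\mathbb{F}_q$-linear, so $H$ contains $x \mapsto x+1$ and $x \mapsto qx$. The second map is nontrivial, and its order divides $n$. By Lemma \ref{liftlemma}, it has a lift $g \in G \setminus D$ with $g^n=I$.

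This contradicts \eqref{diagonal}, because $n$ is small. Indeed, this is clear for $n \le 4$. For $n=5,6$, the value $q=2$ would give $p=31$ or $63$, so $q \ge 3$ and $p \ge 121$. For $n \ge 7$ we have $p \ge 2^n-1 \ge 2n^2$.

Suppose next that $H$ contains the alternating group, and let $g \in G$ be a lift of $(1\,2)(3\,4)$. The restriction of $\pi_2$ to $D$ has character $\sum_i\phi_i^2$. Thus $d \mapsto \Tr\,\pi_2(dg)$ is a linear combination of the $\phi_i^2$. On the other hand, the same function equals
\[ \Tr((dg)^2)=2g_{12}g_{21}\phi_1(d)\phi_2(d)+2g_{34}g_{43}\phi_3(d)\phi_4(d)+\sum_{i=5}^{p}g_{ii}^2\phi_i(d)^2 . \]
By the linear independence of characters, $\phi_1\phi_2$ equals $\phi_3\phi_4$ or some $\phi_i^2$. If it equals $\phi_1^2$ or $\phi_2^2$, then $\phi_1=\phi_2$. Otherwise, we apply to this relation an even permutation that moves $2$ and fixes the other indices involved, and obtain $\phi_2=\phi_j$ for some $j \neq 2$. In both cases, double transitivity shows that all $\phi_i$ are equal. Then $D=Z$ and $g \in K_2 \setminus D$, again contrary to \eqref{diagonal}.

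\medskip
\noindent\textbf{Step 4.} \emph{We have $G=\mathrm{M}_p$.}

The transitive affine group $H$ contains $\tau$, so Lemmas \ref{liftlemma} and \ref{monomiallemma} give $\cE(G) \ge \pi^2c(H)/3$. The translations have $2-1/p$ cycles on average, and every other affine map has at least two cycles. By \eqref{assumption}, $H$ is generated by $\tau$, and equality holds in Lemma \ref{monomiallemma}.

In particular, $D/Z$ is infinite, since otherwise all $\phi_i^k$ would coincide for $k=|D/Z|$. Its identity component is a nontrivial $\tau$-invariant subtorus of $\T^p/Z$. On the character lattice of $\T^p/Z$, the map $\tau$ has characteristic polynomial $1+x+\cdots+x^{p-1}$, which is irreducible over $\mathbb{Q}$. The subtorus is therefore all of $\T^p/Z$. Thus $D=\T^p$ and $G=\mathrm{M}_p$. \qed

\end{document}
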